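# A Short Proof of Consistency for Clustering Time Series by Parallelism

Claude

*Autonomous unpublished manuscript*

This article gives a short, self-contained proof that the information criterion of Zhang (2013) recovers the partition of $p$ time series into groups with parallel trends. The series are independent and have length $n$, the errors have summable fourth-order dependence measures, the trends are smooth and separated, and the bandwidth is $b_n\asymp n^{-1/5}$. If the penalty satisfies $b_n^{-1}=o(\tau_n)$ and $\tau_n=o(n)$, the probability of missing the true partition is $O[p^2\{n^{-1}+(b_n\tau_n^2)^{-1}\}]$. This yields Zhang's consistency statement in both of its regimes, and its error rate in the high-dimensional regime. The rate stated there for fixed $p$ follows when the competing partition joins nonparallel series or when $n^{1/2}=O(\tau_n)$. A counterexample shows that this rate is false without some such restriction.

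KEY WORDS: Common refinement; Functional dependence measure; Information criterion; Quadratic forms; Selection consistency.

## 1. INTRODUCTION

Time series recorded at many locations often differ in level while following a few common patterns, and it is then natural to group those whose trends are parallel. Degras et al. (2012) did so by repeated testing. Zhang (2013) proposed an extended Bayesian information criterion (EBIC) and proved, in Theorem 2.2 of that article, that its minimizer over all partitions is consistent even if the numbers of series and of groups diverge. Later work on clustering nonparametric curves includes Vogt and Linton (2020) and Bai et al. (2024). They studied hierarchical procedures, which are different estimators, and I know of no other proof of Zhang's theorem.

The original proof expands the residual sum of squares into seven remainder terms. Five of them are bounded twice, once for a given partition and once uniformly, with the help of estimates from Zhang and Wu (2011, 2012). Refinements of the true partition and all other partitions are then handled separately. The present proof replaces this with two deterministic observations. First, the residual sum of squares is *exactly* a $k$-means objective for certain pairwise dissimilarities. Second, passing through the common refinement of a candidate and the true partition gives one inequality that covers every kind of clustering error. What remains is to bound means and variances of quadratic forms, which is done in full below.

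Several ingredients are borrowed. The expression of $k$-means through projection matrices can be found in Peng and Wei (2007). Bunea et al. (2016) and Royer (2017) used it, with a trace penalty, to obtain exact recovery by semidefinite programs when the number of groups is unknown. The Frobenius distance between such projections was used by Bach and Jordan (2006) and Meilă (2012). The moment bounds rest on the coupling method of Wu (2005), and the variance bound for quadratic forms appears, with the same proof, as Lemma E.1 of Liu, Yang, and Zhou (2025). The contribution here is the exact reduction of Zhang's criterion and the comparison argument built on it.

Suppose that the data follow

$$y_{k,i}=\mu_k(i/n)+e_{k,i},\qquad k=1,\ldots,p,\quad i=1,\ldots,n, \tag{1}$$

with unknown trends $\mu_k$ and centered errors $e_{k,i}$. Besides being shorter, the argument bounds the error probability for all competing partitions at once. Under the high-dimensional penalty of Zhang (2013), it also extends consistency from $p=O(n^\iota)$, $\iota<1/4$, to $p=o(n^{1/2})$.

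One clause of the published theorem is not proved here, because it is false. For fixed $p$ and a small penalty, the probability of splitting a true group tends to zero, but not always at the stated rate. I give a counterexample and a corrected rate, and prove every other assertion of the theorem under its original assumptions.

Section 2 contains the assumptions, the criterion, and the results. Section 3 concludes, and the proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Model Assumptions

Write $\|X\|_q=(E|X|^q)^{1/q}$. As in Zhang (2013), let $e_{k,i}=G(i/n;\ldots,\epsilon_{k,i-1},\epsilon_{k,i})$, where the $\epsilon_{k,j}$ are independent and identically distributed (iid). The $p$ error series are thus iid. Let $\theta_{j,q}$ be the supremum over $t\in[0,1]$ of the $\mathcal L^q$ norm of the change in $G(t;\ldots,\epsilon_{k,j-1},\epsilon_{k,j})$ when $\epsilon_{k,0}$ is replaced by an independent copy. Put $\Theta_{0,q}=\sum_{j\ge0}\theta_{j,q}$.

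Denote by $y_k,\boldsymbol\mu_k,e_k\in\mathbb R^n$ the vectors formed from the three terms of (1). Let $|\cdot|$ be the Euclidean norm or the cardinality, and let $J=n^{-1}\mathbf 1\mathbf 1^\top$. Write $k\sim l$ if $\boldsymbol\mu_k-\boldsymbol\mu_l$ is a constant vector. The true partition $\mathcal P_0$ consists of the classes of this relation, and $\mathcal P\preceq\mathcal P_0$ means that $\mathcal P$ refines $\mathcal P_0$. The following conditions are used, with constants free of $n$ and $p$.

(C1) $\Theta_{0,4}<\infty$, and $(np)^{-1}\sum_k E|e_k|^2\ge\varepsilon>0$.

(C2) The $\mu_k$ are twice continuously differentiable, with uniformly bounded second derivatives.

(C3) $|(I-J)(\boldsymbol\mu_k-\boldsymbol\mu_l)|^2\ge2\epsilon'n$ whenever $k\not\sim l$, where $\epsilon'>0$.

These follow from the hypotheses of Zhang's theorem, namely $\Theta_{0,4}<\infty$ and conditions (A1)–(A4) of that article. Conditions (A1)–(A3) contain (C2) and the variance bound in (C1). They also require a uniformly bounded moment of order above two, stochastic Lipschitz continuity of $G$, trends in $\mathcal C^3$, and a long-run variance function in $\mathcal C^2$, none of which needs to be assumed here.

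Condition (A4) requires $\Delta(\mathcal P)\ge\epsilon'n\max(1,|\mathcal P|-|\mathcal P_0|)$ for $\mathcal P\npreceq\mathcal P_0$. Here $\Delta(\mathcal P)$ is the squared distance from the array of means to the arrays that are parallel within each cluster of $\mathcal P$. If $\mathcal P$ consists of $\{k,l\}$ and singletons, then $\Delta(\mathcal P)=|(I-J)(\boldsymbol\mu_k-\boldsymbol\mu_l)|^2/2$, so (A4) implies (C3). The second argument of the maximum plays no role.

### 2.2 The Criterion

Write $b=b_n$ and $\tau=\tau_n$. Let $H$ be the hat matrix of local linear regression on the grid $i/n$ with bandwidth $b$ (Fan and Gijbels 1996). The kernel $K$ is symmetric, is supported and continuously differentiable on $[-1,1]$, and integrates to one. As usual for weighted least squares, I take $K\ge0$. The proofs use only that $H$ reproduces affine functions and satisfies (8) below, so they also cover any signed kernel with these two properties.

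For a cluster $\mathcal S$ with average $\bar y_{\mathcal S}$, the common trend is estimated by $H\bar y_{\mathcal S}$. The shift of series $k\in\mathcal S$ is estimated by the constant vector $JH(y_k-\bar y_{\mathcal S})$. Zhang's criterion is therefore

$$\mathrm{EBIC}(\mathcal P)=np\log\frac{\mathrm{RSS}(\mathcal P)}{np}+\tau|\mathcal P|,\qquad 
\mathrm{RSS}(\mathcal P)=\sum_{\mathcal S\in\mathcal P}\sum_{k\in\mathcal S}\big|y_k-H\bar y_{\mathcal S}-JH(y_k-\bar y_{\mathcal S})\big|^2. \tag{2}$$

### 2.3 Clustering Consistency

Let $b=cn^{-1/5}$ with $0<c<\infty$. Theorem 2.2 of Zhang (2013) considers two regimes:

(i) $p$ is fixed, $b^{-1}=o(\tau)$, and $\tau=o(n)$;

(ii) $p=O(n^\iota)$ for some $\iota<1/4$, $b^{-1}(nb)^{1/2}=O(\tau)$, and $\tau=o(n)$.

In both it asserts that

$$\mathrm{pr}\{\mathcal P_0=\operatorname{argmin}_{\mathcal P}\mathrm{EBIC}(\mathcal P)\}\to1, \tag{3}$$

and that, for each $\mathcal P\ne\mathcal P_0$,

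$$\mathrm{pr}\{\mathrm{EBIC}(\mathcal P)<\mathrm{EBIC}(\mathcal P_0)\}=O[\{(nb)^{-1/2}+b^2\}^2p^2]=O(p^2n^{-4/5}). \tag{4}$$

The next theorem treats the two regimes together.

**Theorem 2.1.** Assume (C1)–(C3), $b=cn^{-1/5}$, $b^{-1}=o(\tau)$, and $\tau=o(n)$. There are constants $C$ and $n_0$, not depending on $p$, such that for $n\ge n_0$,

$$\mathrm{pr}\{\mathrm{EBIC}(\mathcal P)\le\mathrm{EBIC}(\mathcal P_0)\text{ for some }\mathcal P\npreceq\mathcal P_0\}\le \frac{Cp^2}{n}, \tag{5}$$

$$\mathrm{pr}\{\mathrm{EBIC}(\mathcal P)\le\mathrm{EBIC}(\mathcal P_0)\text{ for some }\mathcal P\ne\mathcal P_0\}\le Cp^2\Big(\frac1n+\frac1{b\tau^2}\Big). \tag{6}$$

In regime (i), $(b\tau^2)^{-1}=o(b)$, so (6) gives (3). In regime (ii), $n^{3/5}=O(\tau)$, so the bound (6) is $O(p^2/n)$. This gives both (3) and (4), and (3) persists for all $p=o(n^{1/2})$. In regime (i), the rate (4) follows from (5) if $\mathcal P\npreceq\mathcal P_0$, and from (6) if $n^{1/2}=O(\tau)$.

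The only assertion left is (4) for a strict refinement of $\mathcal P_0$, with fixed $p$ and a smaller penalty. It does not hold in general.

**Theorem 2.2.** Let $1/5<\beta<1/2$ and $0<\delta<(1-2\beta)/10$. There is a model with $p=2$, $\mu_1=\mu_2=0$, and stationary errors that satisfies Zhang's (A1)–(A4) and $\Theta_{0,4}<\infty$, and has the following property. If $b=cn^{-1/5}$, $\tau=O(n^\beta)$, and $\mathcal P=\{\{1\},\{2\}\}$, then

$$\mathrm{pr}\{\mathrm{EBIC}(\mathcal P)<\mathrm{EBIC}(\mathcal P_0)\}\ge n^{1/5-2\beta-10\delta} \tag{7}$$

for all sufficiently large $n$ that are powers of two.

The exponent in (7) exceeds $-4/5$, which contradicts (4). This applies in particular to the nonparametric BIC, $\tau=(b^{-1}-1)\log(nb)$. Taking $\tau=n^\beta$ and $\delta$ small shows that, for fixed $p$, the order $(b\tau^2)^{-1}$ in (6) cannot be improved by any power of $n$ in this range of penalties.

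*Remark 2.1.* For a strict refinement, the last application of Markov's inequality in the original proof of (4) yields a bound of order $p^2(b\tau)^{-2}$. This suffices in regime (ii), but not throughout regime (i). If $\Theta_{0,16}<\infty$, then (4) does hold throughout regime (i); see Remark A.1.

## 3. CONCLUSION

Although the EBIC is defined through fits to whole groups, it compares partitions through pairwise dissimilarities. The consistency proof therefore needs no separate estimate for each partition, and Chebyshev's inequality is enough. The results concern the global minimizer of the criterion, as does Zhang's theorem, and say nothing about the splitting-coalescence algorithm used to approximate it. Since that algorithm can also be expressed through the dissimilarities of Lemma A.1, the same representation may be useful for studying it.

## APPENDIX: TECHNICAL PROOFS

Below, $C$ is a positive constant, free of $n$ and $p$, that may change between occurrences. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|_F$ be the Frobenius inner product and norm. Define

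$$A=I-H,\qquad B=I-JH,\qquad M=B^\top B-A^\top A,$$

$$R=\sum_{k=1}^p|Ay_k|^2,\qquad D_{kl}=\tfrac12(y_k-y_l)^\top M(y_k-y_l).$$

For a partition $\mathcal P$, let $\Pi$ be the $p\times p$ matrix with $\Pi_{kl}=1/|\mathcal S|$ if $k$ and $l$ lie in the same cluster $\mathcal S$, and $\Pi_{kl}=0$ otherwise. It is the orthogonal projection onto the vectors that are constant on clusters, and it has rank $|\mathcal P|$. The matrix for $\mathcal P_0$ is $\Pi_0$.

**Lemma A.1.** For every partition, $\mathrm{RSS}(\mathcal P)=R+\langle D,\Pi\rangle$.

*Proof.* Fix a cluster $\mathcal S$ and put $x_k=y_k-\bar y_{\mathcal S}$. The residual in (2) equals $A\bar y_{\mathcal S}+Bx_k$. Since $\sum_{k\in\mathcal S}x_k=0$, the cluster contributes

$$|\mathcal S|\,|A\bar y_{\mathcal S}|^2+\sum_{k\in\mathcal S}|Bx_k|^2
=\sum_{k\in\mathcal S}|Ay_k|^2+\sum_{k\in\mathcal S}x_k^\top Mx_k
=\sum_{k\in\mathcal S}|Ay_k|^2+\frac1{|\mathcal S|}\sum_{k,l\in\mathcal S}D_{kl}.$$

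Summing over clusters completes the proof. □

Let $\mathcal P'$ be the common refinement of $\mathcal P$ and $\mathcal P_0$, whose clusters are the nonempty intersections of their clusters. Put

$$r=|\mathcal P'|-|\mathcal P|,\qquad s=|\mathcal P'|-|\mathcal P_0|.$$

These are nonnegative integers with $|\mathcal P|-|\mathcal P_0|=s-r$. Moreover, $r\ge1$ if $\mathcal P\npreceq\mathcal P_0$, and $r+s\ge1$ if $\mathcal P\ne\mathcal P_0$.

**Lemma A.2.** Let $\nu\in\mathbb R$ and $a\ge0$, and suppose that $D_{kl}-\nu\ge a$ whenever $k\not\sim l$. Set $N_{kl}=D_{kl}-\nu$ if $k\sim l$ and $k\ne l$, and $N_{kl}=0$ otherwise. Then, for every partition,

$$\mathrm{RSS}(\mathcal P)-\mathrm{RSS}(\mathcal P_0)\ge ar-\nu(s-r)-|N|_F\{2(r+s)\}^{1/2}.$$

*Proof.* Since $D_{kk}=0$ and $\sum_{k\ne l}\Pi_{kl}=p-|\mathcal P|$, Lemma A.1 gives

$$\mathrm{RSS}(\mathcal P)-\mathrm{RSS}(\mathcal P_0)=\sum_{k\not\sim l}(D_{kl}-\nu)\Pi_{kl}-\nu(s-r)+\langle N,\Pi-\Pi_0\rangle.$$

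If $\mathcal S\in\mathcal P$ meets $h_{\mathcal S}$ true clusters, each of its members is nonparallel to at least $h_{\mathcal S}-1$ others in $\mathcal S$. Hence $\sum_{k\not\sim l}\Pi_{kl}\ge\sum_{\mathcal S}(h_{\mathcal S}-1)=r$.

The range of the projection $\Pi'$ for $\mathcal P'$ contains the ranges of $\Pi$ and $\Pi_0$. Thus $\Pi'-\Pi$ and $\Pi'-\Pi_0$ are orthogonal projections of ranks $r$ and $s$, and $|\Pi-\Pi_0|_F\le r^{1/2}+s^{1/2}\le\{2(r+s)\}^{1/2}$. The Cauchy–Schwarz inequality finishes the proof. □

The third lemma contains all that is needed about dependence. It is known (see Section 1), and its proof is included for completeness.

**Lemma A.3.** Let $z=(z_1,\ldots,z_n)^\top$ be a centered function of independent innovations $(\epsilon_h)_{h\le n}$. Let a superscript $(h)$ indicate that $\epsilon_h$ is replaced by an independent copy. Suppose that $\|z_i-z_i^{(h)}\|_4\le\theta_{i-h}$, where $\Theta=\sum_{j\in\mathbb Z}\theta_j<\infty$. Then, for every vector $v$ and symmetric matrix $Q$,

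$$\|v^\top z\|_4\le C\Theta|v|,\qquad \mathrm{var}(z^\top Qz)\le C\Theta^4|Q|_F^2,\qquad |E(z^\top Qz)|\le n\Theta^2\max_{i,j}|Q_{ij}|.$$

*Proof.* Let $\mathcal G_h$ be generated by the innovations up to time $h$. For an integrable function $T$ of the innovations, $T-ET$ is the sum of the martingale differences

$$d_h(T)=E(T\mid\mathcal G_h)-E(T\mid\mathcal G_{h-1})=E(T-T^{(h)}\mid\mathcal G_h).$$

For $q\ge2$, the inequality of Burkholder (1973), combined with Minkowski's, states that martingale differences satisfy $\|\sum_h d_h\|_q^2\le C_q\sum_h\|d_h\|_q^2$. Therefore $\|T-ET\|_q^2\le C_q\sum_h\|T-T^{(h)}\|_q^2$.

Take $T=v^\top z$ and $q=4$. The first bound follows from Young's convolution inequality, $\sum_h(\sum_i|v_i|\theta_{i-h})^2\le\Theta^2|v|^2$.

Next take $T=z^\top Qz$ and $q=2$, and let $Q_i$ be the $i$th column of $Q$. Then

$$T-T^{(h)}=\sum_i(z_i-z_i^{(h)})\,Q_i^\top(z+z^{(h)}).$$

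By Hölder's inequality and the first bound, $\|T-T^{(h)}\|_2\le C\Theta\sum_i|Q_i|\theta_{i-h}$. Young's inequality now gives the second bound.

Finally, orthogonality of the martingale differences gives $|E(z_iz_j)|\le\sum_h\theta_{i-h}\theta_{j-h}$. The sum of the right side over $i$ and $j$ is at most $n\Theta^2$. □

*Proof of Theorem 2.1.* Throughout, $n$ is large.

*Step 1: the smoother.* Put $v_j=(j-i)/(nb)$. The local design matrix $(nb)^{-1}\sum_jK(v_j)(1,v_j)^\top(1,v_j)$ is within $O\{(nb)^{-1}\}$ of the corresponding integral over an interval containing $[0,1]$ or $[-1,0]$. Its eigenvalues are thus bounded away from zero, uniformly in $i$, and

$$|H_{ij}|\le C(nb)^{-1}\mathbb 1_{\{|i-j|\le nb\}}. \tag{8}$$

Since $H$ reproduces affine functions, $A\mathbf 1=B\mathbf 1=0$. By Taylor's formula and (C2), $|A\boldsymbol\mu_k|^2\le Cnb^4\le C/b$.

Consider matrices whose entries are $O\{(nb)^{-1}\}$ and whose absolute row and column sums are $O(1)$. This class contains $H$ and $J$, and is closed under linear combinations, products, and transposition. It therefore contains $Q=M$ and $Q=A^\top A-I$. For both of these, and for $z=e_k$ or $z=e_k-e_l$,

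$$|Qv|\le C|v|,\qquad |Q|_F^2\le C/b,\qquad |E(z^\top Qz)|\le C/b, \tag{9}$$

where the last bound comes from Lemma A.3.

*Step 2: the dissimilarities.* For $k\ne l$, put $u=(I-J)(\boldsymbol\mu_k-\boldsymbol\mu_l)$, $z=e_k-e_l$, and $\nu=E(z^\top Mz)/2$. The number $\nu$ is the same for all pairs, and $|\nu|\le C/b=o(\tau)$. (Set $\nu=0$ if $p=1$.) Since $M\mathbf 1=0$, we have $2D_{kl}=(u+z)^\top M(u+z)$. Lemma A.3 and (9) give

$$E(D_{kl}-\nu-u^\top Mu/2)^2\le C(|u|^2+b^{-1}). \tag{10}$$

If $k\sim l$, then $u=0$. The matrix $N$ of Lemma A.2 therefore satisfies

$$E|N|_F^2\le Cp^2/b. \tag{11}$$

If $k\not\sim l$, then $|u|^2\ge2\epsilon'n$. Also $|Bu|\ge|(I-J)Bu|=|u|$ and $|Au|^2\le C/b$, so $u^\top Mu\ge3|u|^2/4$. By (10) and Chebyshev's inequality, $D_{kl}-\nu\ge|u|^2/4$ except with probability $C/n$. Hence, except with probability $Cp^2/n$,

$$D_{kl}-\nu\ge\epsilon'n/2\quad\text{for all }k\not\sim l. \tag{12}$$

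*Step 3: the scale.* The terms $|A\boldsymbol\mu_k+Ae_k|^2$ of $R$ are independent. By (9) and Lemma A.3, each has mean $E|e_k|^2+O(1/b)$ and variance at most $C(|A\boldsymbol\mu_k|^2+|A^\top A|_F^2)\le Cn$. Lemma A.3 also gives $E|e_k|^2\le Cn$. By (C1) and Chebyshev's inequality, except with probability $C/(np)$,

$$\varepsilon np/2\le R\le Cnp. \tag{13}$$

*Step 4: the comparison.* Let $c_0=\min(\varepsilon,\epsilon')/5$ and $x\in\{\tau,n\}$. Consider the event that (12) and (13) hold and

$$|N|_F^2\le c_0^2\tau x/4. \tag{14}$$

By (11) and Markov's inequality, its complement has probability at most $Cp^2\{n^{-1}+(b\tau x)^{-1}\}$. On this event,

$$|\mathrm{RSS}(\mathcal P_0)-R|=\big|\nu(p-|\mathcal P_0|)+\langle N,\Pi_0\rangle\big|\le|\nu|p+|N|_F\,p^{1/2}=o(np),$$

so $\varepsilon/3\le\mathrm{RSS}(\mathcal P_0)/(np)\le C$.

The inequality $\mathrm{EBIC}(\mathcal P)>\mathrm{EBIC}(\mathcal P_0)$ is equivalent to

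$$\mathrm{RSS}(\mathcal P)>\mathrm{RSS}(\mathcal P_0)\exp\{-\tau(s-r)/(np)\}.$$

The exponent is at most $\tau/n=o(1)$ in absolute value. By the mean value theorem, the right side equals $\mathrm{RSS}(\mathcal P_0)-\lambda(s-r)$ for some $\lambda\in[\varepsilon\tau/4,C\tau]$. Put $L=nr+\tau s$, so that $r+s\le L/\tau$. Lemma A.2 and (14) give

$$\begin{aligned}
\mathrm{RSS}(\mathcal P)-\mathrm{RSS}(\mathcal P_0)+\lambda(s-r)
&\ge(\epsilon'n/2-\lambda+\nu)r+(\lambda-\nu)s-|N|_F(2L/\tau)^{1/2}\\
&\ge c_0\{L-(xL/2)^{1/2}\}.
\end{aligned}$$

This is positive for every partition with $L\ge x$. If $\mathcal P\npreceq\mathcal P_0$, then $L\ge n$, and the choice $x=n$ proves (5) because $b\tau\to\infty$. If $\mathcal P\ne\mathcal P_0$, then $L\ge\tau$, and the choice $x=\tau$ proves (6). □

*Remark A.1.* If $\Theta_{0,16}<\infty$, the proof of Lemma A.3 applies with the exponents $16$ and $8$ in place of $4$ and $2$. It gives $\|N_{kl}\|_8\le Cb^{-1/2}$. For fixed $p$ and $x=\tau$, (14) then fails with probability $O\{(b\tau^2)^{-4}\}=o(b^4)$. Since $b^4\asymp n^{-4/5}$, the rate (4) holds throughout regime (i).

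*Proof of Theorem 2.2.* The errors will contain rare, slowly varying bursts that the smoother mistakes for trend. Superposing components over dyadic scales is a familiar way to build such examples; see Jirak (2026) for a recent instance.

*Step 1: the model.* For $m\in\{2,4,8,\ldots\}$, put

$$\ell=\lceil m^{4/5+\delta}\rceil,\qquad \sigma^2=(\beta/4+\delta)\log m,\qquad \kappa=\ell^{-1/2}m^{-\delta}.$$

Take iid standard normal variables $\xi_{m,i}$ and $\zeta_{m,i}$. Suppressing $m$ where possible, define

$$U_i=\ell^{-1/2}\sum_{h=0}^{\ell-1}\xi_{m,i-h},\qquad V_i=\ell^{-1/2}\sum_{h=0}^{\ell-1}\zeta_{m,i-h},$$

$$F_i=e^{\sigma V_i-2\sigma^2},\qquad X_{m,i}=\kappa F_iU_i.$$

Let $e_{1,i}=\sum_mX_{m,i}$, and let the second error series be an independent copy. The countably many normal variables at time $i$ can be generated from one uniform innovation.

With $\alpha=\sigma\ell^{-1/2}$, the variable $F_i$ is a product of $\ell$ independent factors $\exp(\alpha\zeta_{m,i-h}-2\alpha^2)$. Each has $\mathcal L^4$ norm one, and resampling it changes it by $O(\alpha)$ in $\mathcal L^4$. Thus $\|X_{m,i}\|_4\le C\kappa$. The fourth-order dependence measures of $(X_{m,i})_i$ are at most $C\kappa(1+\sigma)\ell^{-1/2}$ at lags below $\ell$, and vanish at larger lags. Their sum is at most $C(1+\sigma)m^{-\delta}$.

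These bounds are summable over dyadic $m$. The errors are therefore well defined, centered, stationary, and nondegenerate, with finite fourth moments and $\Theta_{0,4}<\infty$. Conditions (A1)–(A3) follow, and (A4) is vacuous because $\mathcal P_0=\{\{1,2\}\}$.

*Step 2: a burst.* Let $n$ be a large power of two, take $m=n$, and write $X=(X_{n,1},\ldots,X_{n,n})^\top$. Let $\mathcal E$ be the event that $\max_{1\le i\le n}V_i\ge4\sigma$ and that $|V_i-V_j|\le n^{-\delta/4}$ for all $1\le i,j\le n$ with $|i-j|\le nb$.

For such pairs, $\mathrm{var}(V_i-V_j)=\mathrm{var}(U_i-U_j)\le Cn^{-\delta}$. The second requirement thus fails with probability at most $2n^2\exp(-n^{\delta/2}/C)$. The $\lfloor n/\ell\rfloor$ variables $V_\ell,V_{2\ell},\ldots$ are independent, and each exceeds $4\sigma$ with probability $n^{-2\beta-8\delta-o(1)}$. Hence

$$\mathrm{pr}(\mathcal E)\ge n^{1/5-2\beta-9\delta-o(1)}. \tag{15}$$

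On $\mathcal E$, $F_j/F_i=1+o(1)$ uniformly over $|i-j|\le nb$. Summing over the neighbors of the largest $F_i$ gives

$$W:=\kappa^2\sum_{i=1}^nF_i^2\ge\kappa^2nb\,e^{4\sigma^2}/C\ge n^{\beta+\delta}/C. \tag{16}$$

*Step 3: its effect on $D_{12}$.* In this step, condition on a realization of $(V_i)$ in $\mathcal E$. All bounds are uniform over such realizations. We have $E|X|^2=W$. Since $U_i$ and $U_j$ are independent for $|i-j|\ge\ell$, we also have $E|JX|^2\le2\ell W/n=o(W)$.

For $|i-j|\le nb$,

$$\|X_i-X_j\|_2\le\kappa F_i\|U_i-U_j\|_2+\kappa|F_i-F_j|=o(\kappa F_i).$$

As $(AX)_i=\sum_jH_{ij}(X_i-X_j)$, (8) gives $E|AX|^2=o(W)$. Using $|BX|\ge|(I-J)X|$ and (9), we obtain

$$E(X^\top MX)\ge\{1-o(1)\}W,\qquad \|X^\top MX\|_2\le C\sum_i\|X_i^2\|_2\le CW.$$

The vector $z=e_1-e_2-X$ is independent of $(U_i,V_i)_i$ and satisfies the hypotheses of Lemma A.3 with $\Theta\le C$. Consequently,

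$$\|2D_{12}-X^\top MX\|_2=\|2X^\top Mz+z^\top Mz\|_2\le C(W^{1/2}+b^{-1})=o(W).$$

Therefore $ED_{12}\ge W/3$ and $\|D_{12}\|_2\le CW$. The Paley–Zygmund argument gives

$$W/3\le ED_{12}\le W/6+\|D_{12}\|_2\,\mathrm{pr}(D_{12}>W/6)^{1/2},$$

so $D_{12}>W/6$ with conditional probability at least $1/C$.

*Step 4: the criterion.* By (13), (15), and (16), the inequalities $D_{12}\ge n^{\beta+\delta}/C$ and $0<R\le Cn$ hold together with probability at least

$$n^{1/5-2\beta-9\delta-o(1)}-C/n\ge n^{1/5-2\beta-10\delta}.$$

When they hold, Lemma A.1 gives

$$\mathrm{EBIC}(\mathcal P_0)-\mathrm{EBIC}(\mathcal P)=2n\log(1+D_{12}/R)-\tau\ge n^{\beta+\delta}/C-\tau>0.$$

This proves (7). □
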